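# Counterfactual tensor completion without unconfoundedness: a necessary and sufficient condition at fixed rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Governments choose policies with an eye on the outcomes, whereas the theory of counterfactual tensor completion takes the choice to be unrelated to the current noise. This article removes that assumption. The potential outcomes are independent and bounded. Their mean is a nonnegative tensor of fixed CP rank, with ordinal policy factors and piecewise constant time factors. The policy record may depend in any way on all potential outcomes, past and future. For every family of records specified in advance, we show that uniformly consistent prediction from one panel is possible if and only if an explicit index of the family tends to zero. Necessity follows from a theorem showing that confounding can hide a change of means exactly. The same theorem determines the identified set up to a constant factor, when the data come from an unconfounded design with any law and the outcome variances are bounded below. For uniformly distributed policies reviewed every $L$ days, with a fixed number of levels and a large enough panel, the minimax rate under arbitrary confounding is $1/L$. The estimators are not claimed to be computationally efficient.

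*Key words and phrases.* Causal inference, informative missingness, partial identification, spread measure, tensor completion.

## 1. Introduction

During an epidemic each country has one level of restriction in force on each day, and its policymakers need to know what the other levels would have achieved. Zhen and Wang (2024) treat this as the completion of a country × policy × day tensor that is nonnegative, of low rank, ordinal in the policy and piecewise constant in time. They prove consistency when policies are drawn independently from one multinomial law and are unconfounded. They close by noting that real policies respond to past and anticipated outcomes, and they leave such mechanisms open.

A large literature relaxes random assignment in low-rank panels. It covers block and staggered designs (Athey et al. (2021); Bai and Ng (2021); Bordino, Berrett and Klopp (2026)), selection on latent factors (Agarwal, Shah and Shen (2022); Agarwal et al. (2026)) and dependence on the observed history (Mandal and Parkes (2022)). For fixed patterns, Chatterjee (2020) characterizes stable recovery of low-rank matrices, and Chen, Xi and Yu (2024) give entrywise bounds for additive and rank-one matrices.

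However, these results do not allow a policy to be selected on the noise in the outcome that it will reveal. Such selection is usually handled by specifying the selection rule (Cherapanamjeri et al. (2022)) or by settling for bounds (Manski (1990)). The data laws that unrestricted selection can produce have an exact dual description, with one inequality for each test set or test function (Artstein (1983); Ma et al. (2024), Theorem 3). Ma et al. make it explicit in one dimension. It does not by itself say which panels permit consistent prediction.

In this paper we place no restriction on how the policies are chosen. We use only the structure of the outcomes and properties of the policy record, which is observed. The guiding idea is simple. A policymaker who switches every day can select the noise one entry at a time, while one who holds a policy for a month must accept a month of noise. We determine which features of the record limit selection in this way.

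There are three contributions. First, for independent bounded outcomes and fixed rank, Theorem 4.1 gives a necessary and sufficient condition for uniform consistency over any prespecified family of records. Roughly, every large box of the tensor must contain a set of entries whose observation can be predicted at a vanishing information cost per entry. This one condition replaces both unconfoundedness and overlap. Its sufficiency extends to jointly sub-Gaussian noise.

Second, Theorems 4.2 and 4.3 show how much confounding can hide. Suppose that independent bounded outcomes, with variances bounded below, are observed under an unconfounded design. The means that cannot be ruled out without assuming unconfoundedness then form, up to a constant dilation, an explicit polytope. This holds for every law of the design and in every dimension.

Third, we apply the theory to concrete designs. Records typical of daily randomization cannot support consistent prediction once unconfoundedness is dropped. Long spells that are well distributed over the panel can, even when they cover a small fraction of it and least squares fails. For uniformly distributed policies under periodic review, we find the exact rate in large panels.

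Several tools come from elsewhere. Our index uses the spread measures of Talagrand (2010), Alweiss et al. (2021) and Frankston et al. (2021). Following Li (2026), Fang and Wang (2026) proved Talagrand's conjecture that a thinned spread set is stochastically dominated by a product set. Park and Talagrand (2026) record a second-moment argument for a related inequality. Lemma A.1 is a version of this domination with unequal parameters, and we claim no novelty for it. Our masking theorem upgrades domination to exact agreement on the observed entries, which is what identification requires. The conditioning step in Lemma 3.2 is standard in work on spread measures and in communication complexity (Göös et al. (2016)). That a selection carrying little information has little bias is the theme of Russo and Zou (2020).

Section 2 fixes notation, and Section 3 presents the model, the index and the estimator. Section 4 states the main theorems, Section 5 applies them and Section 6 discusses limitations. The proofs are in the Appendix.

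## 2. Notations

Write $[n]=\{1,\dots,n\}$. There are $N$ countries, $M\ge2$ policies and $T$ days. A *cell* is a triple $c=(n,m,t)$ in $\mathcal C=[N]\times[M]\times[T]$. A set $R$ of cells has volume $\operatorname{vol}(R)=|R|/(NMT)$. For a tensor $\Delta$, put
$$\|\Delta\|^2=\frac1{NMT}\sum_c\Delta_c^2,\qquad \|\Delta\|_\infty=\max_c|\Delta_c|.$$
The outer product is denoted by $\circ$, and an interval is a set of consecutive integers.

A *record* is an array $x\in[M]^{N\times T}$. It reveals the cells $\Omega(x)=\{(n,x_{n,t},t):n\in[N],t\in[T]\}$. For a law $\pi$ on records and $S\subset\mathcal C$, write
$$\pi[S]=\pi\{x:S\subset\Omega(x)\}.$$

## 3. Counterfactual prediction under arbitrary confounding

**3.1. *Dynamic counterfactual model.*** Let $\mathcal A_{n,m,t}$ be the potential outcome of country $n$ under policy $m$ on day $t$. Put $\Theta=\mathbb E\mathcal A$ and $\mathcal E=\mathcal A-\Theta$. Following Zhen and Wang (2024), the parameter space $\Gamma$ consists of the tensors
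$$\Theta=\sum_{j=1}^r u_j\circ v_j\circ w_j$$
in which all factors are nonnegative, each $v_j$ is nondecreasing and each $w_j$ has at most $\kappa-1$ jumps. We also require $\|\Theta\|_\infty\le1$. Throughout, $r\ge2$, $3\le\kappa\le T$ and $k=\lfloor(\kappa-1)/2\rfloor$. Taking $\kappa=T$ removes the restriction on jumps.

The data are a random record $X$ and the entries of $\mathcal A$ on $\Omega(X)$. A *mechanism* is any conditional law of $X$ given $\mathcal A$, and it may depend on the law of $\mathcal A$. Feedback from past outcomes, imitation of neighbors and selection of the best realized outcome are all included. The mechanism is *unconfounded* if $X$ is independent of $\mathcal A$.

**3.2. *The confounding index.*** Let $\mathcal X$ be a nonempty family of records, specified before the data are seen. It may be defined by any property of the record, so membership of $X$ in $\mathcal X$ is observable.

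A *box* is a set $R=I\times J\times B$, where $I\subset[N]$ is arbitrary, $J\subset[M]$ is an interval and $B\subset[T]$ is a union of at most $k$ intervals. Its *sides* are $|I|/N$, $|J|/M$ and $|B|/T$.

The *confounding index* $\rho(\mathcal X)$ is the largest $\eta\ge0$ for which some box $R$ and some law $\pi$ on $\mathcal X$ satisfy
$$\operatorname{vol}(R)\ge\eta\qquad\text{and}\qquad \pi[S]\le e^{-\eta|S|}\quad\text{for all }S\subset R.\tag{1}$$
The maximum exists by compactness.

If $\mathcal X$ contains a single record, then $\rho(\mathcal X)$ is the largest volume of a box that the record never visits, so it measures lack of overlap. For a richer family, the index can be large even though every large box is visited often. This happens when the family leaves too much freedom in deciding which cells are visited.

**3.3. *The estimator.*** The construction needs two lemmas. The first shows that distant parameters differ uniformly on a box from a short list.

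**Lemma 3.1.** *Let $0<\epsilon\le1$, $\delta=\epsilon/(32\sqrt{2r})$ and $\beta=c_r\epsilon^3$, where $c_r\in(0,1/10]$ is a suitable constant depending only on $r$. There is a collection $\mathcal G$ of boxes with all sides at least $\beta$, and with $\log|\mathcal G|\le(N+k)/\beta$, that has the following property. If $\Theta,\Theta'\in\Gamma$ and $\|\Theta-\Theta'\|\ge\epsilon$, then one of $\Theta-\Theta'$ and $\Theta'-\Theta$ is at least $\delta$ throughout some $R\in\mathcal G$.*

The second turns a small index into a weighted list of large sets of cells, fixed in advance.

**Lemma 3.2.** *Let $\eta,\beta\in(0,1]$ and $K\ge1$, and suppose that*
$$\rho(\mathcal X)<\min\{\eta,\ \beta^4/(60K^2)\}.\tag{2}$$
*For every box $R$ with all sides at least $\beta$, there is a probability distribution $w_R$ on subsets of $R$ such that*
$$\sum_{S\subset\Omega(x)}w_R(S)e^{\eta|S|}\ge1\qquad\text{for every }x\in\mathcal X.\tag{3}$$
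*Each set in its support has at least $K(N+k)$ cells and is revealed by some record.*

Let $\sigma\ge1/2$ be the noise bound in Assumption B below. Given $\epsilon$, take $\delta,\beta,\mathcal G$ from Lemma 3.1 and set
$$\eta=\delta^2/(16\sigma^2),\qquad K=2/(\eta\beta).$$
The right side of (2) then equals $\eta^2\beta^6/240=c_0\epsilon^{22}$, where $c_0$ depends only on $r$ and $\sigma$. Choose $\epsilon=\{2\rho(\mathcal X)/c_0\}^{1/22}$, which is positive by (10) below. If $\epsilon>1$, put $\hat\Theta=0$. Otherwise (2) holds, and for $\Theta'\in\Gamma$ and $R\in\mathcal G$ we define
$$Q_R(\Theta')=\sum_{S\subset\Omega(X)}w_R(S)e^{\eta|S|}\,\mathbf 1\Big\{\Big|\sum_{c\in S}(\mathcal A_c-\Theta'_c)\Big|\ge\frac{\delta|S|}2\Big\}.\tag{4}$$
Call $\Theta'$ *accepted* if $Q_R(\Theta')<1/2$ for all $R\in\mathcal G$. The estimator $\hat\Theta$ is an accepted tensor, or zero if there is none. The accepted set is relatively open in $\Gamma$, so taking its first member in a fixed countable dense subset gives a measurable choice.

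## 4. Theoretical properties

We use two assumptions on the outcomes. Neither involves the mechanism.

**Assumption A.** The entries of $\mathcal A$ are independent and take values in $[0,1]$.

This is a bounded version of the outcome assumption of Zhen and Wang (2024). All our impossibility results hold under it.

**Assumption B.** There is a known $\sigma\ge1/2$ such that, for every fixed record $x$ and all real numbers $a_c$,
$$\mathbb E\exp\Big(\sum_{c\in\Omega(x)}a_c\mathcal E_c\Big)\le\exp\Big(\frac{\sigma^2}2\sum_{c\in\Omega(x)}a_c^2\Big).$$

The expectation is not conditional on $X=x$. By Hoeffding's lemma, Assumption A implies Assumption B with $\sigma=1/2$. Assumption B also permits errors shared by all policies and stationary Gaussian autoregressive errors.

Define the minimax risk
$$\mathfrak R(\mathcal X)=\inf_{\hat\Theta}\,\sup\,\mathbb E\|\hat\Theta-\Theta\|^2.$$
The supremum is over all outcome laws satisfying Assumption A with $\Theta\in\Gamma$, and all mechanisms with $X\in\mathcal X$ almost surely.

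**Theorem 4.1.** *Let $\mathcal X$ be any nonempty family of records.*

(i) *There are two models with independent Bernoulli outcomes, means $\Theta,\Theta'\in\Gamma$ and records in $\mathcal X$ that give the same law to the data and satisfy $\|\Theta-\Theta'\|^2\ge\rho(\mathcal X)^3/25$. One of the two is unconfounded.*

(ii) *Under Assumption B, for every $\Theta\in\Gamma$ and every mechanism, the estimator of Section 3.3 satisfies*
$$\mathbb E\big[\|\hat\Theta-\Theta\|^2\,\mathbf 1\{X\in\mathcal X\}\big]\le C_{r,\sigma}\,\rho(\mathcal X)^{1/11}.$$

*Consequently,*
$$\frac{\rho(\mathcal X)^3}{100}\le\mathfrak R(\mathcal X)\le C_{r,1/2}\,\rho(\mathcal X)^{1/11}.\tag{5}$$
*Along any sequence of problems with $r$ fixed, $\mathfrak R(\mathcal X)\to0$ if and only if $\rho(\mathcal X)\to0$.*

The constants do not depend on $N$, $M$, $T$ or $\kappa$, all of which may diverge. The theorem is a dichotomy. Either a single panel suffices, or there are well-separated parameters that even unlimited replications of the panel cannot distinguish. The proof shows that the same criterion applies to the policy contrasts $\Theta_{n,m,t}-M^{-1}\sum_{m'}\Theta_{n,m',t}$.

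Part (i) rests on the next theorem, which uses no tensor structure.

**Theorem 4.2 (Exact masking).** *Let $P=\bigotimes_cP_c$ and $P'=\bigotimes_cP'_c$ be product laws on $\mathbb R^{\mathcal C}$ with $a_c\le dP'_c/dP_c\le b_c$, where $0<a_c\le1\le b_c<\infty$. Suppose that*
$$\pi[S]\le\prod_{c\in S}\frac{a_c}{b_c}\qquad\text{for all }S\subset\mathcal C.\tag{6}$$
*Then there is a coupling $(X,\mathcal A,\mathcal A')$ in which $(X,\mathcal A)\sim\pi\otimes P$, $\mathcal A'\sim P'$ and $\mathcal A=\mathcal A'$ on $\Omega(X)$ almost surely.*

Thus a policymaker facing outcomes from $P'$ can reproduce the entire data law of an experiment with design $\pi$ and outcomes from $P$. The design may have any dependence across countries and days.

Condition (6) is sharp up to a constant in the size of the hidden shift. To state this, let $(X,\mathcal A)\sim\pi\otimes P$. Let $\mathcal I(P,\pi)$ be the set of differences $\mathbb E\mathcal A'-\mathbb E\mathcal A$, taken over all models $(X',\mathcal A')$ that satisfy Assumption A and give the same law to the data. Define the polytope
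$$\mathcal K(\pi)=\Big\{\Delta:\ \|\Delta\|_\infty\le1,\quad\sum_{c\in S}|\Delta_c|\le\log\frac1{\pi[S]}\ \text{ for all }S\subset\mathcal C\Big\},$$
where constraints with $\pi[S]=0$ are vacuous.

**Theorem 4.3.** *Suppose that $P$ satisfies Assumption A and that $\operatorname{Var}(\mathcal A_c)\ge s>0$ for all $c$. Then, for every law $\pi$ on records,*
$$\frac{2s}5\,\mathcal K(\pi)\ \subset\ \mathcal I(P,\pi)\ \subset\ \mathcal K(\pi).$$

Hence the total bias that can be hidden on a set of cells is governed by the information $\log(1/\pi[S])$ in observing all of them. Under the tensor model, the identified set is $\Gamma\cap\{\Theta+\mathcal I(P,\pi)\}$.

## 5. Applications to policy designs

**5.1. *Randomized and Markov policies.*** No check on the record can protect a design that is too unpredictable.

**Corollary 5.1.** *Suppose that $\pi[S]\le e^{-\eta|S|}$ for all $S$, where $0<\eta\le1$ and $N\ge3/\eta$. Then every family with $\pi(\mathcal X)\ge1/2$ has $\rho(\mathcal X)\ge\eta/2$.*

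For the design of Zhen and Wang (2024), with fixed policy probabilities $p_m<1$, one can take $\eta=\min\{1,-\log\max_mp_m\}$. So unconfoundedness in their theorem cannot be replaced by any property that typical records of their design possess.

Now let the countries follow independent stationary Markov chains. Each keeps its policy with probability $1-1/L$, where $L\ge2$, and otherwise moves to a uniformly chosen different policy. Conditioning on the past gives $\pi[S]\le e^{-|S|/L}$, so $\mathcal K(\pi)$ contains every $\Delta$ with $\|\Delta\|_\infty\le1/L$. Conversely, the set $S=\{n\}\times\{m\}\times[T]$ gives
$$\frac1T\sum_t|\Delta_{n,m,t}|\le\frac2L+\frac{\log M}T\qquad\text{for }\Delta\in\mathcal K(\pi).$$
In the setting of Theorem 4.3, with $s$ fixed and $T\ge L\log M$, the largest shift of a time-averaged mean in $\mathcal I(P,\pi)$ is therefore of order $1/L$.

**5.2. *Occasional long spells.*** Let $L$ divide $T$, and cut the calendar into windows of $L$ days. Call a country–window pair *steady* if the policy is constant on it.

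**Corollary 5.2.** *Let $a,b>0$. Suppose that, for every record in $\mathcal X$, each box of volume at least $b$ contains at least $aNT$ revealed cells from steady pairs. Then*
$$\rho(\mathcal X)\le\max\Big\{b,\ \frac{\log(M+1)}{aL}\Big\}.$$

Nothing is required of the other days, and the steady pairs and their policies may themselves be selected on the outcomes.

For an example, fix $r$, $M$ and $\theta\in(0,1)$, and let $L\to\infty$ with $L(N+\kappa\log T)=o(NT)$. Give each country–window pair, independently with probability $\theta$, a uniformly chosen constant policy. Fill in the rest of the record in any way. There are at most $2^NM^2(T+1)^{2k}$ boxes. By Hoeffding's inequality, a given box violates the hypothesis with $a=\theta b/2$ with probability at most $\exp\{-\theta^2b^2NT/(2L)\}$. Letting $b\to0$ slowly shows that the estimator of Section 3.3 is consistent.

Least squares over $\Gamma$ can fail in this example. Let the outcomes be fair coins, and on the remaining days select a policy with outcome 1 whenever one exists. The observed mean $\bar Y$ converges to a limit above $1/2$. The constant tensor $\bar Y$ improves on the mean squared residual of $\Theta$ by $(\bar Y-1/2)^2$, and the least squares fit improves on it by at least as much. The fit therefore differs from $\Theta$ by at least $(\bar Y-1/2)^2/2$ in mean absolute value over the revealed cells, which form a fraction $1/M$ of the tensor.

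**5.3. *Periodic review.*** Let $\mathcal W_L$ be the set of records in which every pair is steady. Put $d_*=r(N+M+\kappa)\log(rNT)$.

**Theorem 5.3.** *Consider all $\Theta\in\Gamma$ and all mechanisms under which the marginal law of $X$ is uniform on $\mathcal W_L$. Under Assumption B, the least squares estimator over $\Gamma$ satisfies*
$$\mathbb E\|\hat\Theta_{\rm LS}-\Theta\|^2\le C\sigma^2\Big(\frac{\log M}L+\frac{Ld_*}{NT}\Big)$$
*for an absolute constant $C$. Under Assumption A, every estimator has worst-case risk at least $1/(64L)$.*

For fixed $M$ and $L^2d_*\le NT$, the minimax rate is thus $1/L$. It is attained by minimizing the criterion of Zhen and Wang (2024). The lower bound allows both competing models to be confounded, and it hides a shift of order $L^{-1/2}$. By Theorem 4.3, only a constant shift of size at most $(\log M)/L$ can be hidden at an unconfounded data law. The restriction to such laws in Theorem 4.3 is therefore needed.

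## 6. Conclusion and discussions

At fixed rank, a single index of the admissible policy records decides whether counterfactual tensor completion survives arbitrary confounding. The assumption doing the work is the weak dependence of the noise, so persistent confounders must be absorbed by the low-rank mean. As in the original model, an outcome is indexed by one day's policy, and carryover effects are not treated.

Two questions remain open. The exponents in (5) do not match, so Theorem 4.1 does not give the exact rate for a general family. Moreover, the general estimator involves exponentially many sets of cells, and it would be useful to identify the families that admit a polynomial-time procedure.

## Appendix: Proofs

We use the finite case of the theorem of Strassen (1965). Let $\mu$ and $\nu$ be probability measures on the two vertex classes of a finite bipartite graph. They have a coupling supported on the edges if and only if $\mu(D)\le\nu(\text{neighbors of }D)$ for every set $D$ in the first class.

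We also use
$$\frac{1-2y/5}{1+2y/5}\ge e^{-y}\qquad(0\le y\le1),\tag{7}$$
which holds because $\tanh(y/2)\ge y\tanh(1/2)\ge2y/5$ by concavity.

### A.1. Proof of Theorem 4.2

We first treat binary outcomes. Let $0<p'_c\le p_c<1$, and let $\mu'$ and $\mu$ be the corresponding product Bernoulli laws on $\{0,1\}^{\mathcal C}$. Put
$$\lambda_c=\frac{p_c(1-p'_c)}{p'_c(1-p_c)},\qquad\lambda_S=\prod_{c\in S}\lambda_c,$$
and assume that
$$\pi[S]\,\lambda_S\le1\qquad\text{for all }S.\tag{8}$$
Let $(X,Z)\sim\pi\otimes\mu$ and $\Omega=\Omega(X)$. Write $Z^\Omega$ for $Z$ with its coordinates outside $\Omega$ set to zero.

**Lemma A.1.** *For every coordinatewise nonincreasing $f$, we have $\mathbb Ef(Z^\Omega)\ge\int f\,d\mu'$.*

*Proof.* By decomposing $f$ into level sets, it suffices to take $f=\mathbf 1_D$ for a nonempty down-closed set $D$. Let $\chi_c(z)=(z_c-p_c)/\sqrt{p_c(1-p_c)}$, and define $\chi'_c$ in the same way from $p'_c$. The products $\chi_S$ and $\chi'_S$ over $c\in S$ form orthonormal bases for $\mu$ and $\mu'$, respectively. Write $f=\sum_Sf_S\chi'_S$, so that $f_\emptyset=\sum_Sf_S^2=\mu'(D)$.

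Fix $\Omega$, and define two functions on $\{0,1\}^\Omega$ by
$$g=\sum_{S\subset\Omega}f_S\chi'_S,\qquad h=\sum_{S\subset\Omega}f_S\sqrt{\lambda_S}\,\chi_S.$$
The function $g$ is the $\mu'$-average of $f$ over the coordinates outside $\Omega$. It therefore vanishes outside the down-closed set $D_\Omega=\{z\in\{0,1\}^\Omega:(z,0)\in D\}$.

The function $h$ arises from $g$ by applying, in each coordinate, the linear map $1\mapsto1$, $\chi'_c\mapsto\sqrt{\lambda_c}\chi_c$. This map preserves the value at $z_c=1$, where both $\chi'_c$ and $\sqrt{\lambda_c}\chi_c$ equal $\sqrt{(1-p'_c)/p'_c}$. Hence $h(z)$ is a linear combination of the values $g(y)$ with $y\ge z$, and $h$ also vanishes outside $D_\Omega$. By the Cauchy–Schwarz inequality,
$$\mu'(D)=\int h\,d\mu\le\mu(D_\Omega)^{1/2}\Big(\sum_{S\subset\Omega}f_S^2\lambda_S\Big)^{1/2}.$$
Average over $\Omega$, apply Cauchy–Schwarz again and use (8). This gives
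$$\mu'(D)^2\le\mathbb E\mu(D_\Omega)\sum_Sf_S^2\lambda_S\pi[S]\le\mathbb P(Z^\Omega\in D)\,\mu'(D).\qquad\square$$

The next lemma removes monotonicity. It uses the pooling step of isotonic regression (Ayer et al. (1955)).

**Lemma A.2.** *There is a coupling of $(X,Z)$ with $Z'\sim\mu'$ such that $Z'=Z$ on $\Omega(X)$.*

*Proof.* Define an operator $\Pi_c$ on real functions on the cube as follows. On each edge in direction $c$, with values $(f_0,f_1)$ at $z_c=0,1$, put $\bar f=(1-p_c)f_0+p_cf_1$. Replace the two values by
$$\big(\max\{f_0,\bar f\},\ \min\{f_1,\bar f\}\big).$$
The pair is unchanged if $f_0\ge f_1$, and it becomes $(\bar f,\bar f)$ otherwise. The operator has four properties.

(a) It preserves pointwise order, since both displayed values are nondecreasing in $(f_0,f_1)$.

(b) It preserves the $\mu$-integral.

(c) It does not decrease the $\mu'$-integral, since $f_0<f_1$ and $p'_c\le p_c$ imply $(1-p'_c)f_0+p'_cf_1\le\bar f$.

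(d) If a function depends only on the coordinates in a given set, so does its image.

Let $\Pi$ be the composition of all the $\Pi_c$ in a fixed order. It inherits (a)–(d). Each $\Pi_c$ makes a function nonincreasing in coordinate $c$, and by (a) it preserves this property in the other coordinates. Thus $\Pi f$ is nonincreasing for every $f$.

Now let $D$ be any subset of the cube. Put $f=\mathbf 1_D$ and $F_\Omega(z)=\max\{f(y):y=z\text{ on }\Omega\}$. Then $F_\Omega\ge f$, and $F_\Omega$ depends only on the coordinates in $\Omega$. Using in turn (b), (d), (a), Lemma A.1 and (c), we obtain
$$\mathbb EF_\Omega(Z)=\mathbb E(\Pi F_\Omega)(Z)=\mathbb E(\Pi F_\Omega)(Z^\Omega)\ge\mathbb E(\Pi f)(Z^\Omega)\ge\int\Pi f\,d\mu'\ge\mu'(D).$$
Join $y$ to $(x,z)$ when $y=z$ on $\Omega(x)$. The left side is the $\pi\otimes\mu$-measure of the neighbors of $D$, so Strassen's theorem gives the coupling. $\square$

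We now reduce general laws to binary ones, by a device also used in differential privacy (Kairouz, Oh and Viswanath (2017)). If $P'_c=P_c$, take $p_c=p'_c=1/2$ and $H_c^0=H_c^1=P_c$. Otherwise $a_c<1<b_c$, and we can write $dP'_c/dP_c=a_cg_c+b_c(1-g_c)$ with $0\le g_c\le1$. Put
$$p_c=\int g_c\,dP_c=\frac{b_c-1}{b_c-a_c},\qquad p'_c=a_cp_c,\qquad dH_c^1=\frac{g_c\,dP_c}{p_c},\qquad dH_c^0=\frac{(1-g_c)\,dP_c}{1-p_c}.$$
Then $1-p'_c=b_c(1-p_c)$. In both cases,
$$P_c=p_cH_c^1+(1-p_c)H_c^0,\qquad P'_c=p'_cH_c^1+(1-p'_c)H_c^0,\qquad\lambda_c\le b_c/a_c.$$
So (6) implies (8). Take $(X,Z,Z')$ from Lemma A.2. Independently of these, draw mutually independent $\xi_c^i\sim H_c^i$ for $i=0,1$. The tensors $\mathcal A_c=\xi_c^{Z_c}$ and $\mathcal A'_c=\xi_c^{Z'_c}$ have the required properties. $\square$

### A.2. Proof of Theorem 4.3

Let $\Delta\in\mathcal I(P,\pi)$ arise from $(X',\mathcal A')$. Clearly $\|\Delta\|_\infty\le1$. Define $\phi_c(y)$ to be $y$, $1-y$ or $1$ according as $\Delta_c$ is negative, positive or zero. Put $e_c=\mathbb E\phi_c(\mathcal A_c)$. Then $\mathbb E\phi_c(\mathcal A'_c)=e_c-|\Delta_c|$ and $0<e_c\le1$. Equality of the data laws gives
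$$\pi[S]\prod_{c\in S}e_c=\mathbb E\Big[\mathbf 1\{S\subset\Omega(X')\}\prod_{c\in S}\phi_c(\mathcal A'_c)\Big]\le\prod_{c\in S}(e_c-|\Delta_c|).$$
Hence $\pi[S]\le\exp(-\sum_{c\in S}|\Delta_c|)$, and $\Delta\in\mathcal K(\pi)$.

Conversely, let $\Delta\in\mathcal K(\pi)$. Put $t_c=2s\Delta_c/\{5\operatorname{Var}(\mathcal A_c)\}$ and
$$dP'_c(y)=\{1+t_c(y-\Theta_c)\}\,dP_c(y).$$
This is a probability law on $[0,1]$ with mean $\Theta_c+2s\Delta_c/5$. Its density lies between $1-2|\Delta_c|/5$ and $1+2|\Delta_c|/5$. Condition (6) holds by (7), so Theorem 4.2 gives $2s\Delta/5\in\mathcal I(P,\pi)$. $\square$

### A.3. Proof of Lemma 3.1

Put $d=2r$ and $\Delta=\Theta-\Theta'$, so that $\|\Delta\|_\infty\le1$. By nonnegativity, each rank-one term of $\Theta$ and $\Theta'$ has entries in $[0,1]$. We may therefore rescale all factors to have entries in $[0,1]$.

*Policies.* Let $\phi(m)\in[0,d]$ be the sum of the $d$ policy factors at $m$. They are all nondecreasing, so
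$$|\Delta_{n,m,t}-\Delta_{n,m',t}|\le|\phi(m)-\phi(m')|.\tag{9}$$
The values of $\lfloor\phi/\delta\rfloor$ cut $[M]$ into at most $2d/\delta$ intervals. At least $\epsilon^2M/2$ slices $\Delta_{:,m,:}$ have mean square at least $\epsilon^2/4$. Thus one of the intervals, $J$, contains such an index $m_0$ and has $|J|\ge\epsilon^2\delta M/(4d)$. Let $F=\Delta_{:,m_0,:}$, and let $\tau^2\ge\epsilon^2/4$ be its mean square.

*Countries.* The matrix $F$ has rank at most $d$. Write $F_{n,t}=\langle y_n,z_t\rangle$ in dimension $\operatorname{rank}(F)$, with $N^{-1}\sum_ny_ny_n^\top$ equal to the identity. The average of $|y_n|^2|z_t|^2$ is then at most $d\tau^2$. Call $(n,t)$ *good* if
$$|F_{n,t}|\ge\tau/2\qquad\text{and}\qquad|F_{n,t}|\ge|y_n||z_t|/(2\sqrt d).$$
The other pairs contribute at most $\tau^2/2$ to the mean square. Since $|F_{n,t}|\le1$, at least $\epsilon^2NT/8$ pairs are good.

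Partition the unit sphere into at most $q=q(d)$ pieces of diameter at most $1/(8\sqrt d)$, and put $\gamma=\epsilon^2/(8q^2)$. Some ordered pair of pieces contains the directions of $(y_n,z_t)$ for a set $G$ of at least $\gamma NT$ good pairs. All inner products between these two pieces have one sign and absolute value at least $1/(4\sqrt d)$. After exchanging $\Theta$ and $\Theta'$ if necessary, the sign is positive.

Let $I$ consist of the countries that occur in at least $\gamma T/2$ pairs of $G$. Then $|I|\ge\gamma N/2$. Choose $n_0\in I$ minimizing $|y_n|$, and put $B_0=\{t:(n_0,t)\in G\}$. For $(n,t)\in I\times B_0$,
$$F_{n,t}\ge\frac{|y_{n_0}||z_t|}{4\sqrt d}\ge\frac{\tau}{8\sqrt d}\ge2\delta.$$
By (9), $\Delta\ge\delta$ on $I\times J\times B_0$.

*Days.* Since $\kappa-1\le3k$, the jumps of the time factors cut $[T]$ into at most $4dk$ intervals on which $\Delta$ does not depend on $t$. Among those that meet $B_0$, keep the $k$ longest, or all of them if there are fewer. Their union $B$ has $|B|\ge\gamma T/(8d)$, and $\Delta\ge\delta$ on $I\times J\times B$. For $c_r$ small enough, all sides of this box are at least $b=10\beta\le1$.

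*Rounding.* Cut $[T]$ into consecutive blocks of length $\lceil bT/(4k)\rceil$, the last possibly shorter. There are at most $5k/b$ blocks. Shrinking each interval of $B$ to the blocks that it contains loses at most $bT/2$ days in total. Treat $J$ in the same way, using at most $5/b$ blocks of length $\lceil bM/4\rceil$.

Let $\mathcal G$ consist of all boxes with sides at least $\beta$ whose policy and day sets are unions of blocks. It contains the shrunken box, and
$$\log|\mathcal G|\le N+5(k+1)/b\le(N+k)/\beta.\qquad\square$$

### A.4. Proof of Lemma 3.2

*Step 1: a lower bound on the index.* Fix $x\in\mathcal X$, and split $[M]$ into two intervals, each of size at least $M/3$. On day 1, one of the intervals is avoided by at least half of the countries. For country 1, one of them is avoided on at least half of the first $k$ days. So $x$ leaves unvisited a box of volume at least $\max\{N,k\}/(6NT)$. Using the point mass at $x$ in (1) gives
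$$\rho(\mathcal X)\ge\frac{N+k}{12NT}.\tag{10}$$
Together with (2), this implies $K(N+k)\le\beta^2NT/2$.

*Step 2: avoiding a small set.* Let $R=I\times J\times B$, and let $S\subset R$ have $|S|\le K(N+k)$. We claim that $R\setminus S$ contains a box of volume at least $\beta^4/(60K^2)$. Put $H=\lceil4K/\beta\rceil\le5K/\beta$. Step 1 gives $|S|\le|I||B|/2$.

Suppose that $N\ge k$. Then $|S|\le2KN\le H|I|/2$. Split $B$, in time order, into $\min\{H,|B|\}$ consecutive groups, each of size at least $|B|/(2H)$. Each group is a union of at most $k$ intervals, and one of them carries at most $|I|/2$ cells of $S$. Keep that group and delete the countries of those cells. The resulting box avoids $S$ and has volume at least $\beta^3/(4H)$.

Suppose instead that $N<k$. Then $|S|\le2Kk\le H|B|/2$. Split $I$ into $\min\{H,|I|\}$ groups, each of size at least $|I|/(2H)$. One of them carries at most $|B|/2$ cells of $S$. Keep that group and delete the days of those cells. At least half of $B$ remains, in at most $k+|S|\le3Kk$ intervals. Keeping the $k$ longest gives a box that avoids $S$ and has volume at least $\beta^3/(12HK)$. The claim follows in both cases.

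*Step 3: conditioning and duality.* Let $\pi$ be any law on $\mathcal X$. Choose $S\subset R$ maximal under inclusion subject to $\pi[S]\ge e^{-\eta|S|}$. Such a set exists because the empty set qualifies. Let $\pi'$ be $\pi$ conditioned on $S\subset\Omega(x)$. By maximality,
$$\pi'[S']=\frac{\pi[S\cup S']}{\pi[S]}\le e^{-\eta|S'|}\qquad\text{for all }S'\subset R\setminus S.\tag{11}$$
If $|S|<K(N+k)$, then $\pi'$ and the box from Step 2 contradict (2). Hence $|S|\ge K(N+k)$.

Consider the finite game in which a minimizer chooses $x\in\mathcal X$ and a maximizer chooses a set $S\subset R$ that has at least $K(N+k)$ cells and is revealed by some record. The payoff is $e^{\eta|S|}\mathbf 1\{S\subset\Omega(x)\}$. We have shown that every mixed strategy of the minimizer admits a reply with expected payoff at least 1. By von Neumann's minimax theorem, the maximizer has a mixed strategy $w_R$ with expected payoff at least 1 against every $x$. This is (3). $\square$

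### A.5. Proof of Theorem 4.1

(i) Let $R=I\times[m_1,m_2]\times B$ and $\pi$ satisfy (1) with $\eta=\rho=\rho(\mathcal X)$. Put
$$\Theta=\frac12+\frac\rho5\,\mathbf 1_I\circ\mathbf 1_{\{m>m_2\}}\circ\mathbf 1_B,\qquad\Theta'=\frac12+\frac\rho5\,\mathbf 1_I\circ\mathbf 1_{\{m\ge m_1\}}\circ\mathbf 1_B.$$
Both tensors lie in $\Gamma$, because $r\ge2$ and $\mathbf 1_B$ has at most $2k\le\kappa-1$ jumps. Their difference is $(\rho/5)\mathbf 1_R$, whose squared norm is at least $\rho^3/25$.

Let $P$ and $P'$ be the product Bernoulli laws with these means. In Theorem 4.2, take $a_c=1-2\rho/5$ and $b_c=1+2\rho/5$ on $R$, and take $a_c=b_c=1$ elsewhere. Since $\pi[S]\le\pi[S\cap R]\le e^{-\rho|S\cap R|}$, inequality (7) gives (6). The coupling yields two models with the same data. Every estimator has risk at least $\|\Theta-\Theta'\|^2/4$ in one of them, which proves the lower bound in (5).

For contrasts, first shorten the policy interval to half its length, rounded up. It then has at most $2M/3$ elements, so the difference, centered over policies, has squared norm at least $\rho^3/150$. The upper bound carries over to contrasts because centering is an orthogonal projection.

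(ii) If $\epsilon>1$, the loss is at most $1\le\epsilon^2$. Suppose that $\epsilon\le1$. For each $S$ in the support of $w_R$, Assumption B gives
$$\mathbb P\Big(\Big|\sum_{c\in S}\mathcal E_c\Big|\ge\frac{\delta|S|}2\Big)\le2e^{-\delta^2|S|/(8\sigma^2)}=2e^{-2\eta|S|}.$$
Dropping the restriction $S\subset\Omega(X)$ in (4) can only increase the sum, and it removes all dependence on $X$. Thus, for every mechanism,
$$\mathbb EQ_R(\Theta)\le2\sum_Sw_R(S)e^{-\eta|S|}\le2e^{-2(N+k)/\beta}.$$
By Markov's inequality and a union bound over $\mathcal G$, the true tensor is accepted except with probability at most $4e^{-(N+k)/\beta}\le4\beta\le\epsilon^2$.

Suppose that $X\in\mathcal X$ and that $\Theta$ is accepted, so that $\hat\Theta$ is accepted too. If $\|\hat\Theta-\Theta\|\ge\epsilon$, take $R$ from Lemma 3.1. For every $S\subset R$, the residual sums of $\Theta$ and $\hat\Theta$ differ by at least $\delta|S|$. One of them therefore has absolute value at least $\delta|S|/2$. By (3), $Q_R(\Theta)+Q_R(\hat\Theta)\ge1$, which contradicts acceptance.

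The loss never exceeds 1, so the expectation in (ii) is at most $2\epsilon^2=2\{2\rho(\mathcal X)/c_0\}^{1/11}$. $\square$

### A.6. Proofs of Corollaries 5.1 and 5.2

For Corollary 5.1, let $\tilde\pi$ be $\pi$ conditioned on $\mathcal X$, so that $\tilde\pi[S]\le2e^{-\eta|S|}$. A maximal set $S$ with $\tilde\pi[S]\ge e^{-\eta|S|/2}$ has $|S|\le(2\log2)/\eta\le N/2$. Condition further on $S\subset\Omega(x)$, as in (11). The resulting law satisfies (1) with $\eta/2$ on the box formed by all policies, all days and the countries that do not occur in $S$. $\square$

For Corollary 5.2, let $R$ and $\pi$ satisfy (1) with $\eta\ge b$. The set of revealed cells in steady pairs takes at most $(M+1)^{NT/L}$ values. One value has probability at least $(M+1)^{-NT/L}$. Its intersection $S$ with $R$ has at least $aNT$ cells, so
$$(M+1)^{-NT/L}\le\pi[S]\le e^{-\eta aNT}.\qquad\square$$

### A.7. Proof of Theorem 5.3

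*Upper bound.* Write $\langle F,F'\rangle_x=(NT)^{-1}\sum_{c\in\Omega(x)}F_cF'_c$ and $\|F\|_x^2=\langle F,F\rangle_x$. Put $\zeta=1/(NT)$. Normalize the factors as in Section A.3 and round them down to multiples of $\zeta/(3r)$. This gives a $\zeta$-net $\mathcal N\subset\Gamma$ in the norm $\|\cdot\|_\infty$, with
$$|\mathcal N|\le(3rNT+1)^{r(N+M+\kappa)}\,T^{r\kappa}.$$
In particular, $\log|\mathcal N|\le Cd_*$.

For $F\in\mathcal N-\Theta$ and $x\in\mathcal W_L$, define
$$U_{F,x}=4\langle\mathcal E,F\rangle_x-\|F\|_x^2,\qquad V_F=\tfrac12\|F\|^2-\|F\|_X^2.$$
Assumption B gives $\mathbb E\exp\{NT\,U_{F,x}/(8\sigma^2)\}\le1$. Next, $(NT/L)\|F\|_X^2$ is a sum of independent variables in $[0,1]$ with total mean $(NT/L)\|F\|^2$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we get $\mathbb E\exp(NT\,V_F/L)\le1$. The first of these bounds uses only the law of $\mathcal A$, and the second uses only the law of $X$. Jensen's inequality yields
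$$\mathbb E\max_{F,x}U_{F,x}\le8\sigma^2\Big(\frac{\log M}L+\frac{\log|\mathcal N|}{NT}\Big),\qquad\mathbb E\max_FV_F\le\frac{L\log|\mathcal N|}{NT}.$$

Put $\hat\Delta=\hat\Theta_{\rm LS}-\Theta$, and choose $\hat F\in\mathcal N-\Theta$ with $\|\hat F-\hat\Delta\|_\infty\le\zeta$. The least squares inequality $\|\hat\Delta\|_X^2\le2\langle\mathcal E,\hat\Delta\rangle_X$ implies
$$\|\hat F\|_X^2\le U_{\hat F,X}+4\zeta(1+\|\mathcal E\|_\infty).$$
Also, $\|\hat\Delta\|^2\le2\|\hat F\|_X^2+2V_{\hat F}+2\zeta$. Taking expectations and using $\mathbb E\|\mathcal E\|_\infty\le\sigma\sqrt{2\log(2NMT)}$ proves the bound.

*Lower bound.* Put $\delta=1/(4\sqrt L)$. Let $P$ and $P'$ be the laws of $L$ independent Bernoulli variables with means $1/2$ and $1/2+\delta$. The second moments of the two likelihood ratios are $(1-4\delta^2)^{-L}$ and $(1+4\delta^2)^L$, and both are at most $4/3$. By Cauchy–Schwarz, $P(D)^2\le\frac43P'(D)$ and $P'(D)^2\le\frac43P(D)$ for every event $D$. We claim that
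$$P(D)^2+P'(D^c)^2\le1.\tag{12}$$
If $P'(D)\le2/3$, then $P(D)^2\le P'(D)\{2-P'(D)\}=1-P'(D^c)^2$. The case $P(D^c)\le2/3$ is symmetric. In the remaining case, both probabilities in (12) are below $1/3$.

Join two ordered pairs of blocks in $\{0,1\}^L$ if they agree in at least one of their two positions. A set of pairs with projections $D_1$ and $D_2$ has as its neighbors the complement of $D_1^c\times D_2^c$. By (12) and Cauchy–Schwarz,
$$P(D_1)P(D_2)+P'(D_1^c)P'(D_2^c)\le1.$$
Strassen's theorem therefore couples $P\otimes P$ and $P'\otimes P'$ so that they always agree in some position.

Independently for each country and window, draw from this coupling. Assign its two positions to an independent, uniformly chosen ordered pair of distinct policies. Fill the other policies with independent blocks, drawn from $P$ in the first model and from $P'$ in the second. Select the policy at the first position of agreement.

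The selected policy is uniform, so $X$ is uniform on $\mathcal W_L$. The two outcome tensors have independent entries, constant means $1/2$ and $1/2+\delta$, and identical revealed entries. Every estimator thus has risk at least $\delta^2/4=1/(64L)$ in one of the models. $\square$
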